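\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Heavy-Traffic Approximation in Total Variation\\ for Tandem Fluid Networks with L\'evy Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider $n$ fluid queues in series, all in heavy traffic, and compare their joint stationary workload with its Brownian counterpart in total variation. For spectrally positive, spread-out, non-Brownian L\'evy input of finite variance we prove an upper bound that is uniform in $n$. We prove a matching lower bound when $n\ge2$ and the spare capacities of neighbouring servers have bounded ratios. With a finite third moment the error is then of exact order $\e\log(1/\e)$, where $\e$ is the spare capacity of the first server. In the same finite-variance class, the error vanishes uniformly over all tandems if and only if the L\'evy measure passes an integral test that is strictly stronger than finite variance. For input attracted to an $\alpha$-stable law, $1<\alpha\le2$, with jumps of either sign, we give a necessary and sufficient condition for convergence in total variation, without a rate, uniformly over tandems with spare capacities in $[\e,\g\e]$ for fixed $\g>1$.
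\end{abstract}

\section{Introduction}
This paper concerns $n$ fluid queues in series. A L\'evy process $J$ enters the first queue, and server $k$ works at rate $r_k=\E J_1+\e_k$, where $\e_1>\dots>\e_n>0$. We call $\e_k$ the \emph{spare capacity} of server $k$. We ask how accurately a heavy-traffic limit describes the joint stationary workload, and whether the accuracy survives when $n$ is large.

Heavy-traffic theory for one queue goes back to Kingman \cite{Kin}; infinite variance and L\'evy input are treated in \cite{BC,SW,KBZ}. Error bounds for one queue have been obtained by Stein's method, see e.g.\ \cite{GW,BS}. For tandems with spectrally positive input the joint workload transform is known \cite{KW,DDR}.

Koops, Boxma and Mandjes \cite{KBM} used that transform to find weak limits for two nodes. In their \emph{Regime I} only $\e_2$ tends to zero. In their \emph{Regime II}, $\e_1=\g\e_2\downarrow0$. They proved that for finite variance the Regime II limit is the workload of the Brownian tandem, and they asked about longer tandems and infinite variance. The closest later work is by D\k{e}bicki, Kriukov and Mandjes \cite{DKM}. It gives weak limits for a fixed tree network with spectrally positive input whose centred Laplace exponent is asymptotic to a pure power. The spare capacities may vanish at several speeds, and the different speeds decouple, as they do in generalized Jackson networks \cite{DGX}. The limit theorems of \cite{KBM,DKM} keep the number of nodes fixed and have no error bound.

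We work in total variation. Call $J$ \emph{spread out} if the law of some $J_t$ has a nonzero absolutely continuous component. Our contributions are as follows.
\begin{itemize}
\item For spectrally positive, spread-out, non-Brownian input of finite variance we bound the error of the Brownian approximation, with a constant that depends on the input only. The bound has the exact order for \emph{every} tandem with $n\ge2$, $\e_1$ small and $\e_k\le\g\e_{k+1}$ for all $k$ (Theorem \ref{thm:main}). With a finite third moment this order is $\e_1\log(1/\e_1)$, whatever the value of $n$.
\item In the same finite-variance class, the error vanishes uniformly over all tandems as $\e_1\downarrow0$ if and only if the L\'evy measure $\Pi$ satisfies
\begin{equation}\label{eq:test}
\iint x^2y^2\log^+\!\min\{x,y\}\,\Pi(dx)\Pi(dy)<\infty .
\end{equation}
Otherwise the worst-case error equals one (Corollary \ref{cor:main}).
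\item For any L\'evy input attracted to an $\alpha$-stable law, $1<\alpha\le2$, we characterize when the Regime II limit holds in total variation, uniformly over all tandems with spare capacities in $[\e,\g\e]$ (Theorem \ref{thm:stable}). Slowly varying factors and jumps of both signs are allowed. For spectrally positive input the condition is just that $J$ is spread out. Under the same condition the decoupling of Regime I holds in total variation.
\end{itemize}
The upper bounds come from the known Poisson description of the concave majorant of a L\'evy process \cite{Gro,PU,GM}, which encodes all tandems with a given input at once. The lower bounds come from exact transforms.

Section \ref{sec:model} sets up the model and the tools. Section \ref{sec:fin} treats finite variance, and Section \ref{sec:stable} treats general domains of attraction. Section \ref{sec:disc} lists what remains open. Appendix \ref{app} contains the central limit estimates used in Section \ref{sec:fin}.

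\section{L\'evy-driven tandems}\label{sec:model}
\subsection{The model}
Let $J$ be a non-deterministic L\'evy process with finite mean, and put
\[
X_t=J_t-t\,\E J_1,\qquad M(u)=\sup_{t\ge0}(X_t-ut),\quad u>0 .
\]
The first $k$ queues together behave as one queue served at rate $r_k$. The stationary workload vector $Q=(Q^{(1)},\dots,Q^{(n)})$ can therefore be realized as
\[
Q^{(1)}+\dots+Q^{(k)}=M(\e_k),\qquad k=1,\dots,n;
\]
see \cite{DDR} and \cite[Ch.\ 12--13]{DM}. We write $J\in\mathcal S^+$ if $J$ has no negative jumps. In that case, for $u\ge0$,
\[
\phi_u(s)=\log\E e^{-sX_1}+us
\]
is a convex increasing bijection of $[0,\infty)$, and its inverse is denoted by $\psi_u$.

For a signed measure $m$ let $\|m\|$ be the total mass of $|m|$. For probability measures, or random variables with these laws, $\dtv(P,P')=\frac12\|P-P'\|$. We write $\lesssim$ for an inequality up to a constant that depends only on the law of $J$, and $\asymp$ for two such inequalities.

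\subsection{Results on faces and transforms}
Let $P_t$ be the law of $X_t$, and let $\mu(dt,dx)=t^{-1}dt\,P_t(dx)$ on $(0,\infty)\times\R$. The following result is \cite[Cor.\ 12]{GM} applied to $-X$; earlier versions are in \cite{Gro,PU}.

\begin{theorem}[Faces of the concave majorant]
The concave majorant of $X$ on $[0,\infty)$ has the law of the concave piecewise linear function whose faces have lengths and heights $(t,x)$ given by a Poisson process with intensity $\mu$ on $\{x>0\}$. In particular, jointly in $u>0$, we may take $M(u)=\sum_{(t,x)}(x-ut)^+$.
\end{theorem}

Sums below run over these faces. Put
\[
T(u)=\sum_{x\ge ut}t,\qquad Z(u)=(T(u),M(u))=\sum_{x\ge ut}(t,x-ut),\qquad W(a,c)=\{at<x<ct\}.
\]
Here $T(u)\le 2M(u/2)/u<\infty$. For $0<a\le u\le c$,
\begin{equation}\label{eq:rep}
M(u)=M(c)+(c-u)T(c)+\sum_{W(a,c)}(x-ut)^+ .
\end{equation}
Thus $M$ on $[a,c]$ is a fixed function of two independent objects: the vector $Z(c)$ and the faces in the wedge $W(a,c)$. For $0<a<b<c$ we also use
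\begin{align}
\bar T(a,b)&=\frac{M(a)-M(b)}{b-a}=T(b)+\sum_{W(a,b)}\frac{x-at}{b-a},\label{eq:Tbar}\\
D(a,b,c)&=\bar T(a,b)-\bar T(b,c)=\sum_{W(a,c)}\min\Big\{\frac{x-at}{b-a},\frac{ct-x}{c-b}\Big\}.\label{eq:D}
\end{align}
Both are functions of $Q$ when $a,b,c$ are among the spare capacities. The next statement is \cite[Thm.\ 12.11]{DM}, also quoted in \cite{KBM}, after the substitution $s_2(b-a)=\phi_b(w)$.

\begin{theorem}[Two-node transform]\label{thm:PK}
Let $J\in\mathcal S^+$, $0<a<b$, $w>0$ and $q\ge0$. With the right side defined by continuity at $w=q$,
\[
\E e^{-\phi_b(w)\bar T(a,b)-qM(b)}=a\,\frac{\phi_b(w)}{\phi_a(w)}\,\frac{w-q}{\phi_b(w)-\phi_b(q)} .
\]
\end{theorem}

We need two further facts about wedges.

\begin{lemma}\label{lem:wedge}
Let $J\in\mathcal S^+$. For $\e,p,w>0$ and $0<a<b<c$,
\begin{align}
\int_{W(0,\e)}e^{-pt}\,d\mu&\le \e\,\psi_0(p)/p,\label{eq:thin}\\
\E e^{-\phi_b(w)D(a,b,c)}&=\frac{a\,\phi_c(w)}{c\,\phi_a(w)} .\label{eq:Dlst}
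\end{align}
\end{lemma}
\begin{proof}
Kendall's identity \cite[Thm.\ VII.1, Cor.\ VII.3]{Ber} gives, for $u,p\ge0$ and $y>0$,
\[
\int_0^\infty e^{-pt}\,\Pb(ut-X_t\in dy)\frac{dt}t=e^{-y\psi_u(p)}\frac{dy}y .
\]
Let $p,q\ge0$ with $p+q>0$, and let $N>0$. By Frullani's integral,
\[
\int_{x<ut}(1-e^{-Nt})e^{-pt-q(ut-x)}d\mu=\log\frac{\psi_u(p+N)+q}{\psi_u(p)+q}.
\]
For $0\le b<c$, subtract this identity at $(b,p+q(c-b))$ from the identity at $(c,p)$, and let $N\uparrow\infty$. The functions $\psi_b\ge\psi_c$ are concave and unbounded, so monotone convergence gives
\begin{equation}\label{eq:ken}
\int_{bt\le x<ct}e^{-pt-q(ct-x)}d\mu=\log\frac{\psi_b(p+q(c-b))+q}{\psi_c(p)+q}-\chi,
\end{equation}
where $\chi=\lim_{N}\log(\psi_b(N)/\psi_c(N))\in[0,\infty)$ does not depend on $p,q$.

Take $b=q=0$ and $c=\e$. The left side of \eqref{eq:thin} is then at most $\log(\psi_0(p)/\psi_\e(p))$. Since $\phi_0(s)/s$ increases, $p/\psi_\e(p)\le p/\psi_0(p)+\e$. This proves \eqref{eq:thin}.

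Split $D=D'+D''$ into the independent contributions of $\{x<bt\}$ and $\{x\ge bt\}$. By Theorem \ref{thm:PK}, $\E e^{-\phi_b(w)\bar T(a,b)}=aw/\phi_a(w)$. Letting $a\uparrow b$ gives $\E e^{-\phi_b(w)T(b)}=bw/\phi_b(w)$. By \eqref{eq:Tbar} and independence,
\[
\E e^{-\phi_b(w)D'}=\frac{a\phi_b(w)}{b\phi_a(w)} .
\]
With $p=0$ and $q=\phi_b(w)/(c-b)$, the right side of \eqref{eq:ken} is $\log(\phi_c(w)/\phi_b(w))-\chi$. Letting $w\downarrow0$ shows that $\mu(bt\le x<ct)=\log(c/b)-\chi$. Campbell's formula now gives $\E e^{-\phi_b(w)D''}=b\phi_c(w)/(c\phi_b(w))$, and \eqref{eq:Dlst} follows.
\end{proof}

Finally, Poisson processes $\Xi,\Xi'$ with finite intensities $\nu,\nu'$ satisfy
\begin{equation}\label{eq:poi}
\dtv(\Xi,\Xi')\le\|\nu-\nu'\|,\qquad \dtv(\Xi,\Xi')^2\le\int(\sqrt{d\nu}-\sqrt{d\nu'})^2 .
\end{equation}
The first bound follows by coupling. For the second, the Hellinger affinity of the two laws is $\exp(-\frac12\int(\sqrt{d\nu}-\sqrt{d\nu'})^2)$, and any two laws with affinity $\mathcal A$ satisfy $1-\mathcal A\le\dtv\le(1-\mathcal A^2)^{1/2}$. For finite products of probability measures, Kontorovich \cite[Thm.\ 1]{Kon} proved
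\begin{equation}\label{eq:kon}
\dtv\Big(\bigotimes_j\nu_j,\bigotimes_j\nu_j'\Big)\ge0.17\min\Big\{1,\Big(\sum_j\dtv(\nu_j,\nu_j')^2\Big)^{1/2}\Big\}.
\end{equation}
It is stated there for finite spaces, to which the general case reduces by taking indicators.

\section{Input with finite variance}\label{sec:fin}
Throughout this section we assume:
\begin{itemize}
\item[(A)] $J\in\mathcal S^+$ is spread out, has finite variance, and has L\'evy measure $\Pi\ne0$.
\end{itemize}
A hat marks the corresponding object for Brownian input with the same mean and variance. Thus $\hat Q$ is the workload of the Brownian tandem with the same service rates. Define
\[
L(u)=\int x^2\min\{1,ux\}\,\Pi(dx),\qquad K(\e)=\e\int_\e^\infty\frac{L(u)}{u^2}\,du .
\]
The function $L$ is nondecreasing and $L(u)/u$ is nonincreasing. Hence $K(\e)\ge L(\e)$ and $K(\e)\ge L(1)\,\e\log(1/\e)$. Both $L$ and $K$ vanish at $0$, by dominated convergence. Put
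\[
\mathcal E(\e_1,\e_n)=\min\Big\{1,\ K(\e_1)+\Big(\int_{\e_n}^{\e_1}L(u)^2\,\frac{du}u\Big)^{1/2}\Big\}.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume {\rm(A)}. There are $\e_*,C>0$, depending only on the law of $J$, such that for all $n\ge2$ and $\e_*\ge\e_1>\dots>\e_n>0$,
\[
\dtv(Q,\hat Q)\le C\,\mathcal E(\e_1,\e_n).
\]
If also $\e_k\le\g\e_{k+1}$ for all $k<n$, then
\[
\dtv(Q,\hat Q)\ge C_\g^{-1}\mathcal E(\e_1,\e_n),
\]
where $C_\g<\infty$ depends only on $\g$ and the law of $J$.
\end{theorem}

For $n=2$ and $(\e_1,\e_2)=(\g\e,\e)$, the law of $\e\hat Q$ does not depend on $\e$ and is the Regime II limit of \cite{KBM}. Under (A) that limit therefore holds in total variation, with error of exact order $K(\e)$. For long tandems we obtain the following.

\begin{corollary}\label{cor:main}
Assume {\rm(A)}. Let $d^*(\e)$ be the supremum of $\dtv(Q,\hat Q)$ over all $n\ge2$ and all tandems with $\e_1\le\e$.
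\begin{itemize}
\item[\rm(i)] If \eqref{eq:test} holds, then $d^*(\e)\asymp\mathcal E(\e,0)\to0$ as $\e\downarrow0$. Otherwise $d^*(\e)=1$ for all $\e>0$.
\item[\rm(ii)] If $\int x^3\Pi(dx)<\infty$, then every tandem with $n\ge2$ and $\e_1\le\e_*$ satisfies
\[
\e_2\log(1/\e_1)\lesssim\dtv(Q,\hat Q)\lesssim\e_1\log(1/\e_1).
\]
\end{itemize}
\end{corollary}

Changing the unit of work changes $L$ and $K$ by bounded factors, so in the proofs $\E X_1^2=1$. We write $G_t$ for the centred normal law of variance $t$ and $g_t$ for its density. We use the weighted norm
\[
\|m\|_t=\int(1+|x|/\sqrt t)^2\,|m|(dx).
\]

\subsection{Upper bounds}
By \eqref{eq:rep} we must compare $Z(\e_1)$, and the faces in $W(\e_n,\e_1)$, with their Brownian versions. The short faces that enter $Z(\e_1)$ are far from Brownian. The first lemma shows how much of this difference is hidden by the longer faces.

Fix $\e$, and let $Y_t$ be the sum of $(s,x-\e s)$ over the \emph{Brownian} faces $(s,x)$ with $s>t$ and $x\ge\e s$. For $z\in\R^2$ put $|z|=|z_1|^{1/2}+|z_2|$.

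\begin{lemma}\label{lem:smooth}
Let $0<t\le\e^{-2}$ and $h=\sqrt t$. Then
\begin{equation}\label{eq:shift}
\dtv(Y_t+z,Y_t)\lesssim(\e(h+|z|))^{1/2}.
\end{equation}
Moreover, let $f$ be measurable with $|f|\le1$, and put $F(z)=\E f(Y_t+z)$. There is a number $\beta$ with $|\beta|\lesssim\e\log(2/(\e h))$ such that
\begin{equation}\label{eq:zyg}
|F(t,m)-F(0,0)-\beta m|\lesssim\e h(1+m/h)^2,\qquad m\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The law of $Y_t$ is $\lambda*\lambda$, where $\lambda$ is the compound Poisson law with half the intensity. With $r=h+|z|$ we claim
\begin{equation}\label{eq:half}
\|(\delta_z-\delta_0)*\lambda\|\lesssim(\e r)^{1/2},
\end{equation}
which implies \eqref{eq:shift}. We may assume $\e r\le1$. Let $k$ be the largest integer with $2^k\e r\le1$. For $0\le j\le k$ let $N_j$ count the summands of $\lambda$ with length in $I_j=(4^jr^2,4^{j+1}r^2]$. These are independent Poisson variables, and
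\[
\E N_j\ge\frac12\int_{I_j}\Big(\frac12-\e\sqrt s\Big)\frac{ds}s=\frac{\log2}2-2^j\e r .
\]
Hence, for $-1\le j\le k$,
\[
\Pb(N_i=0\text{ for }j<i\le k)\le e^22^{-(k-j)/2}\lesssim2^{j/2}(\e r)^{1/2}.
\]
Condition on the counts, and let $j$ be the largest index with $N_j\ge1$. One summand, independent of the others, has density proportional to $s^{-1}g_s(m+\e s)$ on $I_j\times(0,\infty)$. Divide its coordinates by $4^jr^2$ and $2^jr$. The density becomes proportional to $s^{-1}g_s(m+\e's)$ on $(1,4]\times(0,\infty)$, with $0<\e'\le1$. These densities have uniformly bounded variation on $\R^2$. So a shift by $z$ changes the conditional law by $O(2^{-j})$. Summing over $j$, and adding the event that all counts vanish, proves \eqref{eq:half}.

Applying \eqref{eq:half} to each factor of $\lambda*\lambda$ gives, for all $y,z,z'\in\R^2$,
\begin{equation}\label{eq:second}
|F(y+z+z')-F(y+z)-F(y+z')+F(y)|\lesssim\e(h+|z|)^{1/2}(h+|z'|)^{1/2}.
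\end{equation}
We finish with the classical doubling argument for Zygmund functions. For $N\ge0$,
\[
F(y+z)-F(y)=\frac{F(y+2^Nz)-F(y)}{2^N}-\sum_{i=0}^{N-1}\frac{F(y+2^{i+1}z)-2F(y+2^iz)+F(y)}{2^{i+1}} .
\]
For $z=(t,0)$ we have $|2^iz|=2^{i/2}h$, so letting $N\to\infty$ gives $|F(t,m)-F(0,m)|\lesssim\e h$. For $z=(0,h)$ and $N=\lceil\log_2(1/(\e h))\rceil$ every term is $O(\e h)$. Thus $\beta=(F(0,h)-F(0,0))/h$ has the stated size.

Let $H(m)=F(0,m)-F(0,0)-\beta m$, so that $H(0)=H(h)=0$. By \eqref{eq:second}, $2H(m)=H(2m)+O(\e h)$ on $[0,h/2]$, and $2H(m)=H(2m-h)+O(\e h)$ on $[h/2,h]$. Taking suprema gives $\sup_{[0,h]}|H|\lesssim\e h$. Also $|H(m+h)-H(m)|\lesssim\e h(1+m/h)^{1/2}$ by \eqref{eq:second}. Summing these increments proves \eqref{eq:zyg}.
\end{proof}

\begin{lemma}\label{lem:Z}
For $0<\e\le1$ we have $\dtv(Z(\e),\hat Z(\e))\lesssim K(\e)$.
\end{lemma}
\begin{proof}
Take a Poisson process on $\{x\ge\e t\}$ with intensity $\mu$ on $\{t\le\tau\}$ and $\hat\mu$ on $\{t>\tau\}$. Let $\nu_\tau$ be the law of $\sum(t,x-\e t)$. By \eqref{eq:poi} and Lemma \ref{lem:clt}(ii), the distance between $\nu_{\e^{-2}}$ and the law of $Z(\e)$ is at most
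\[
\int_{\e^{-2}}^\infty\frac{\|P_t-G_t\|_t}{\e^2t}\,\frac{dt}t\lesssim L(\e).
\]
As $\tau\downarrow0$, $\nu_\tau$ tends in total variation to the law of $\hat Z(\e)$. Indeed, both laws arise by adding to $Y_\tau$ an independent vector that tends to zero in probability, so \eqref{eq:shift} applies.

Let $\Theta_t$ be the image under $x\mapsto(t,x-\e t)$ of the restriction of $P_t-G_t$ to $[\e t,\infty)$, minus its total mass times $\delta_0$. For $0<\tau<\tau'$ we have $\nu_{\tau'}=\nu_\tau*\exp(\int_\tau^{\tau'}\Theta_t\,dt/t)$, with $\exp$ the convolution exponential. Expand the exponential and single out the largest length in each term. This gives
\[
\nu_{\tau'}-\nu_\tau=\int_\tau^{\tau'}\nu_t*\Theta_t\,\frac{dt}t .
\]
The law of $Y_t$ is a convolution factor of $\nu_t$. For $t\le\e^{-2}$, Lemma \ref{lem:smooth} therefore yields
\[
\|\nu_t*\Theta_t\|\lesssim\e\sqrt t\,\|P_t-G_t\|_t+\e\log\Big(\frac2{\e\sqrt t}\Big)\Big|\int(x-\e t)^+(P_t-G_t)(dx)\Big| .
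\]
Apply Lemma \ref{lem:clt}(ii) and (v), where $L_2(u)=\int x^2\min\{1,u^2x^2\}\Pi(dx)$. Substitute $u=t^{-1/2}$, and note that $(\e/u)\log(2u/\e)$ is bounded for $u\ge\e$. We get
\[
\int_0^{\e^{-2}}\|\nu_t*\Theta_t\|\frac{dt}t\lesssim K(\e)+\e\int_\e^\infty\log(2u/\e)\frac{L_2(u)}{u^2}\,du .
\]
Direct integration gives $\int_v^\infty L_2(u)u^{-2}du\le2L(v)/v$. Writing $\log(2u/\e)=\log2+\int_\e^udv/v$ and using Fubini's theorem, we see that the last term is $O(L(\e)+K(\e))=O(K(\e))$.
\end{proof}

For the wedge we first pass to a Gaussian law with truncated variance. This normalization is the one known to make central limit errors summable under a second moment alone \cite{FKK,Hey}.

\begin{lemma}\label{lem:W}
For small $\e$ and all $0<a<\e$, the distance between the point processes of faces in $W(a,\e)$ for $X$ and for Brownian motion is
$\lesssim K(\e)+(\int_a^\e L(u)^2du/u)^{1/2}$.
\end{lemma}
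\begin{proof}
Both intensities are finite, by \eqref{eq:thin} and Chebyshev's inequality. Put $t_*=\log^2(1/\e)$. We apply \eqref{eq:poi} on three ranges of lengths.

For $t\le t_*$, use \eqref{eq:thin} with $p=1/t_*$, and $\psi_0(p)\lesssim\sqrt p$ for $p\le1$. Both intensities have mass $\lesssim\e\log(1/\e)\lesssim K(\e)$ on this range.

For $t_*<t\le\e^{-2}$, Lemma \ref{lem:clt}(i) and (iii) bound the norm of their difference by a constant times
\[
\int_{t_*}^{\e^{-2}}\big(\e\sqrt t\,L(t^{-1/2})+e^{-\kappa t}\big)\frac{dt}t\lesssim K(\e).
\]

For $t>\e^{-2}$, put $v_t=1-\int_{x>\sqrt t}x^2\Pi(dx)$, so that $1-v_t\le L(t^{-1/2})\le\frac12$ for small $\e$. By Lemma \ref{lem:clt}(iv), replacing $P_t$ by $G_{tv_t}$ costs at most a constant times
\[
\e^2+\int x^2\int_{\e^{-2}}^\infty\min\Big\{\frac x{\sqrt t},\frac{\sqrt t}x\Big\}\frac{dt}t\,\Pi(dx)\lesssim L(\e).
\]
To replace $G_{tv_t}$ by $G_t$ we use the second bound in \eqref{eq:poi}. Scaling and differentiation in $v$ give
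\[
\int(1+x^2/t)\big(\sqrt{g_{tv}(x)}-\sqrt{g_t(x)}\big)^2dx\lesssim(1-v)^2,\qquad \tfrac12\le v\le1 .
\]
As $x>at$ in the wedge, the squared cost is at most a constant times
\[
\int_{\e^{-2}}^\infty\frac{L(t^{-1/2})^2}{1+a^2t}\,\frac{dt}t\lesssim\int_a^\e L(u)^2\frac{du}u+L(a)^2 .
\]
Since $L(a)\le K(\e)$, the lemma follows.
\end{proof}

\subsection{Lower bounds}
Write $\phi_0(s)=s^2(\frac12-\ell(s))$, where
\[
\ell(s)=\int x^2\int_0^1(1-v)(1-e^{-vsx})\,dv\,\Pi(dx).
\]
The function $\ell$ is increasing and $\ell\asymp L$. For Brownian input $\hat\phi_b(s)=\frac12s^2+bs$. Given $b,w>0$, define $\hat w\in(0,w)$ by $\hat\phi_b(\hat w)=\phi_b(w)$. Then
\begin{equation}\label{eq:what}
w-\hat w=\frac{2w^2\ell(w)}{w+\hat w+2b}.
\end{equation}

The first two nodes produce the term $K$. A symmetry of their transform gives one test function for each scale, and the sum of these functions stays bounded.

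\begin{lemma}\label{lem:low1}
For small $\e_1$ and all $n\ge2$ we have $\dtv(Q,\hat Q)\gtrsim(\e_2/\e_1)K(\e_1)$.
\end{lemma}
\begin{proof}
Put $a=\e_2$ and $b=\e_1$. Consider the functions of $(\bar T,M)=(Q^{(2)}/(b-a),Q^{(1)})$ given by
\[
f_{w,q}=\frac{\phi_a(w)}{\phi_b(w)}\,e^{-\phi_b(w)\bar T-qM},\qquad k_u=f_{2u,u}-f_{u,2u}.
\]
By Theorem \ref{thm:PK}, $\E f_{w,q}(Q)$ is symmetric in $(w,q)$, so $\E k_u(Q)=0$. The same theorem for Brownian input gives
\[
\E f_{w,q}(\hat Q)=\frac{\phi_a(w)}{\hat\phi_a(\hat w)}\,\frac{2a}{\hat w+q+2b},\qquad
\frac{\phi_a(w)}{\hat\phi_a(\hat w)}=1-\frac{(b-a)(w-\hat w)}{\hat\phi_a(\hat w)} .
\]
Let $\eta>0$ be a small absolute constant, and fix $u_*>0$ with $\ell(2u_*)\le\eta$. Suppose that $b/\eta\le u\le u_*$ and $\{w,q\}=\{u,2u\}$. By \eqref{eq:what}, $w-\hat w=w\ell(w)(1+O(\eta))$, and so the last ratio is $1+O(\eta\ell(w))$. With $s=3u+2b\le4u$ we obtain
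\[
\E f_{w,q}(\hat Q)=\frac{2a}s\Big(1+\frac{w\ell(w)}s+O(\eta\ell(w))\Big),
\]
with absolute constants. Since $2u\ell(2u)-u\ell(u)\ge u\ell(2u)$, we can fix $\eta$ so that
\begin{equation}\label{eq:ku}
\E k_u(\hat Q)\gtrsim aL(u)/u .
\end{equation}

Assume $b\le\eta u_*$. Let $k=\sum_jk_{u_j}$, summed over the $j\ge0$ for which $u_j=2^jb/\eta\le u_*$. We claim that $|k|\lesssim1$ on $[0,\infty)^2$. In the range considered $\phi_b(w)\asymp w^2$. The prefactors in $k_{u_j}$ are therefore $1+O(b/u_j)$, and these errors have a bounded sum. Both exponents in $k_{u_j}$ are comparable to $-y_j$, where $y_j=u_j^2\bar T+u_jM$. So the two exponentials differ by $O(y_je^{-\kappa y_j})$ for some $\kappa>0$. As $y_{j+1}\ge2y_j$, these terms also have a bounded sum. This proves the claim.

By \eqref{eq:ku}, $\dtv(Q,\hat Q)\gtrsim a\sum_jL(u_j)/u_j$. The integral of $L(u)u^{-2}$ over $[u_j,2u_j]$ is at most $L(u_j)/u_j$. Its integrals over $[b,u_0]$ and $[u_*,\infty)$ are $O(L(u_0)/u_0)$, because $u_0=b/\eta$ and $L(u_0)/u_0\ge L(u_*)/u_*$. Hence $\sum_jL(u_j)/u_j\gtrsim K(b)/b$.
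\end{proof}

The square-root term comes from triples of nodes.

\begin{lemma}\label{lem:low2}
If $0<a<b<c$ and $c\ge2a$, then $\dtv(D(a,b,c),\hat D(a,b,c))\ge\frac4{27}\ell(a)$.
\end{lemma}
\begin{proof}
Take $w=a$ and $p=\phi_b(a)$. By \eqref{eq:Dlst},
\[
\E e^{-pD}=\frac ac\Big(1+\frac{c-a}{y+a}\Big),\qquad y=\frac a2-a\ell(a).
\]
The same formula holds for $\hat D$, with $\hat y=\hat w/2$ in place of $y$. Both $y$ and $\hat y$ lie in $[0,a/2]$. By \eqref{eq:what}, $a-\hat w\le\frac23a\ell(a)$, so $\hat y-y\ge\frac23a\ell(a)$. Hence
\[
\E e^{-pD}-\E e^{-p\hat D}\ge\tfrac8{27}(1-a/c)\,\ell(a).
\]
The test function takes values in $[0,1]$, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from \eqref{eq:rep} and Lemmas \ref{lem:Z} and \ref{lem:W}.

For the lower bound put $u_0=\e_1$. Let $u_{i+1}$ be the largest spare capacity that is at most $u_i/2$, for as long as one exists, and let $u_I$ be the last. Then $u_i\le2\g u_{i+1}$ and $u_I<2\e_n$. Since $L$ is monotone,
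\[
\int_{\e_n}^{\e_1}L(u)^2\frac{du}u\le\log(2\g)\sum_{i=0}^IL(u_i)^2\le2\log(2\g)\Big(L(\e_1)^2+\sum_{1\le j\le I/2}L(u_{2j})^2\Big).
\]
The variables $D_j=D(u_{2j},u_{2j-1},u_{2j-2})$ are functions of $Q$. By \eqref{eq:D} they depend on disjoint wedges, so they are independent, and so are the $\hat D_j$. Lemma \ref{lem:low2} and \eqref{eq:kon} give
\[
\dtv(Q,\hat Q)\gtrsim\min\Big\{1,\Big(\sum_{1\le j\le I/2}L(u_{2j})^2\Big)^{1/2}\Big\}.
\]
Lemma \ref{lem:low1} gives $\dtv(Q,\hat Q)\gtrsim K(\e_1)/\g\ge L(\e_1)/\g$. These three estimates together prove the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We have $\int_0^1\min\{1,ux\}\min\{1,uy\}\,du/u=\log^+\min\{x,y\}+O(1)$. So \eqref{eq:test} is equivalent to $\int_0^1L(u)^2du/u<\infty$. If it holds, Theorem \ref{thm:main} gives $d^*(\e)\lesssim\mathcal E(\e,0)\to0$, since $K(\e)=\int_1^\infty L(\e v)v^{-2}dv$ is nondecreasing. The tandems with $\e_k=2^{1-k}\e$ and $n\to\infty$ give the reverse inequality.

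If \eqref{eq:test} fails, use the same tandems, and put $d_j=\dtv(D_j,\hat D_j)$. Then $\sum_jd_j^2=\infty$ by Lemma \ref{lem:low2}. The affinity of $(D_j)_{j\le N}$ and $(\hat D_j)_{j\le N}$ is at most $\prod_{j\le N}(1-d_j^2)^{1/2}$, which tends to $0$. Hence $d^*(\e)=1$.

In (ii), $L(u)\asymp u$ for $u\le1$. Taking $\e_*\le\frac12$, we get $K(\e_1)\asymp\e_1\log(1/\e_1)$, while the square-root term is $O(\e_1)$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:low1}.
\end{proof}

\begin{example}[Exponential jobs]
For compound Poisson input with exponential jobs, $Q^{(1)}$ has an atom of mass $\e_1/r_1$ at zero. It is otherwise exponential, with $1+O(\e_1)$ times the rate of $\hat Q^{(1)}$. Thus $\dtv(Q^{(1)},\hat Q^{(1)})\asymp\e_1$. In Regime II a second node raises the order of the error to $\e_1\log(1/\e_1)$, and no number of further nodes raises it again.
\end{example}

\begin{example}[Heavier jobs]
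Assume (A). If $\Pi(x,\infty)\sim x^{-\nu}$ with $2<\nu<3$, then $L(u)\asymp u^{\nu-2}$ near $0$ and $d^*(\e)\asymp\e^{\nu-2}$. Now let $\Pi(x,\infty)\sim x^{-2}(\log x)^{-\nu}$ with $\nu>1$. Then $L(\e)$, $K(\e)$ and the two-node Regime II error all have order $(\log(1/\e))^{1-\nu}$. However, $d^*(\e)\asymp(\log(1/\e))^{3/2-\nu}$ for $\nu>\frac32$, and $d^*(\e)=1$ for $\nu\le\frac32$.
\end{example}

\section{Input attracted to a stable law}\label{sec:stable}
We now drop (A) and allow jumps of both signs. Assume that $X_t/h(t)$ converges in law to $S_1$ as $t\to\infty$, where $S$ is a non-degenerate centred $\alpha$-stable L\'evy process with $1<\alpha\le2$. The function $h$ is regularly varying of index $1/\alpha$, and we take it positive, continuous and increasing. Choose $t_\e\to\infty$ with $h(t_\e)\sim\e t_\e$, and put $\Delta(\e)=1/(\e t_\e)$.

Fix $\g>1$; constants may now also depend on $\g$ and $h$. Define the random continuous functions
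\[
M_\e(u)=\Delta(\e)M(\e u),\qquad M_S(u)=\sup_{t\ge0}(S_t-ut),\qquad 1\le u\le\g .
\]
The distance $\dtv(M_\e,M_S)$ bounds the error for all tandems with spare capacities in $[\e,\g\e]$. To include faster servers upstream, let $r=r(\e)$ satisfy $r/\e\to\infty$, and put $U=(M(u))_{u\ge r}$.

\begin{theorem}\label{thm:stable}
In this setting the following are equivalent, with limits taken as $\e\downarrow0$.
\begin{itemize}
\item[\rm(a)] $\dtv(M_\e,M_S)\to0$.
\item[\rm(b)] The values of $M_\e$ at $1$, $(1+\g)/2$ and $\g$ converge jointly in total variation to those of $M_S$.
\item[\rm(c)] $J$ is spread out, and $I(\e):=\int_0^1\Pb(\e t<X_t<\g\e t)\,dt/t\to0$.
\end{itemize}
If they hold, the distance between the law of $(U,M_\e)$ and the product of the laws of $U$ and $M_S$ tends to zero. The condition $I(\e)\to0$ always holds if $J\in\mathcal S^+$.
\end{theorem}

The proof uses three classical facts.
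\begin{itemize}
\item[(F1)] $\E|X_t|\lesssim h(t)$ for $t\ge1$ \cite[\S5.2]{IL}. By the L\'evy--It\^o decomposition, $\E|X_t|\lesssim\sqrt t$ for $t\le1$.
\item[(F2)] $\Pb(y<X_t\le y+l)\lesssim(1+l)/h(t)$ for $t\ge1$, $l>0$ and $y\in\R$. This follows from Esseen's concentration inequality and the regular variation of $-\log|\E e^{i\theta X_1}|$ at $0$ \cite[\S2.6]{IL}.
\item[(F3)] If $J$ is spread out, then $X_t/h(t)\to S_1$ in total variation. This is Prokhorov's theorem \cite[\S4.4]{IL} along multiples of a fixed time. It extends to all $t$ by continuity of translations and dilations in $L^1$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
The last assertion follows from \eqref{eq:thin} with $p=1$.

Rescale the faces by $(t,x)\mapsto(t/t_\e,\Delta(\e)x)$. They then generate $M_\e$ and have intensity
\[
\mu_\e(dt,dx)=t^{-1}dt\,\Pb(\Delta(\e)X_{t_\e t}\in dx).
\]
Let $\mu_S$ be the intensity for $S$, and put $W=W(1,\g)$. Given $\eta\in(0,1)$, call a rescaled face \emph{long} if $t>\eta$, and \emph{short} otherwise.

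\emph{Long faces.} For each $t$, $\Delta(\e)X_{t_\e t}\to S_t$ in law, and in total variation if $J$ is spread out. By (F1) and Potter's bounds \cite{BGT}, there is $\theta>0$ such that $\Pb(\Delta(\e)X_{t_\e t}>t)\lesssim t^{-\theta}$ for $t\ge1$ and small $\e$. Dominated convergence gives
\begin{equation}\label{eq:long}
\mu_\e(W\cap\{t>\eta\})\to\mu_S(W\cap\{t>\eta\})<\infty,\qquad\mu_\e(t>\eta,\ x\ge rt/\e)\to0 .
\end{equation}
If $J$ is spread out, it also gives $\|\mu_\e-\mu_S\|\to0$ on $\{t>\eta,\ x>t\}$.

\emph{Short faces.} Let $V_\e$ be the sum of $(t,x-\g t)$ over the short faces with $x\ge\g t$. Its first coordinate has mean at most $\eta$. Its second has mean at most $\Delta(\e)\int_0^{\eta t_\e}\E|X_t|\,dt/t$. By (F1) and Karamata's theorem, the upper limit of this is $O(\eta^{1/\alpha})$. The same bounds hold for the corresponding sum $V_S$.

Next, by (F2) and Karamata's theorem, for large $A$,
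\[
\limsup_{\e\downarrow0}\int_A^{\eta t_\e}\Pb(\e t<X_t<\g\e t)\frac{dt}t\lesssim\frac1{h(A)}+\eta^{1-1/\alpha}.
\]
The integral over $[1,A]$ tends to $0$ by dominated convergence. Letting $A\to\infty$, we find
\begin{equation}\label{eq:short}
\mu_\e(W\cap\{t\le\eta\})=I(\e)+O(\eta^{1-1/\alpha})+o(1).
\end{equation}
Since $S_1$ has a bounded density, $\mu_S(W\cap\{t\le\eta\})=O(\eta^{1-1/\alpha})$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:mass}
\mu_\e(W)=I(\e)+\mu_S(W)+o(1),\qquad\mu_S(W)<\infty .
\end{equation}

\emph{Smoothing.} Let $Y_\eta$ now be the sum of $(t,x-\g t)$ over the long faces of $S$ with $x\ge\g t$. Its law is absolutely continuous, apart from an atom at $0$ of mass
\[
\pi(\eta)=\exp\Big(-\int_\eta^\infty\Pb(S_t\ge\g t)\frac{dt}t\Big).
\]
Because $\Pb(S_t\ge\g t)\to\Pb(S_1>0)>0$ as $t\downarrow0$, we have $\pi(0+)=0$. In particular the vector $Z_S(\g)$ is absolutely continuous. Put $\omega_\eta(z)=\dtv(Y_\eta+z,Y_\eta)$. Then $\omega_\eta\le\omega_{\eta_0}$ for $\eta\le\eta_0$, and $\limsup_{z\to0}\omega_{\eta_0}(z)\le\pi(\eta_0)$.

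\emph{{\rm(c)} implies {\rm(a)} and the product form.} Couple the long faces of $X$ and $S$ with $x>t$ optimally. Take the two families of short faces independent of each other and of the long ones. By the estimates above, the following hold outside an event of probability $O(\eta^{1-1/\alpha})+o(1)$: the coupled faces coincide, no short face lies in $W$, and no long face of $X$ has slope at least $r/\e$.

In that case $U$ equals a function of the short faces of $X$. By \eqref{eq:rep}, $M_\e$ is a fixed function of $V_\e+Y_\eta$ and the long faces of $S$ in $W$. The same function gives $M_S$, with $V_S$ in place of $V_\e$. Conditioning on the short faces bounds the distance in question by
\[
O(\eta^{1-1/\alpha})+o(1)+\E\,\omega_{\eta_0}(V_\e)+\E\,\omega_{\eta_0}(V_S).
\]
Let $\e\downarrow0$, then $\eta\downarrow0$, and then $\eta_0\downarrow0$. The bound tends to zero.

\emph{The remaining implications.} Clearly (a) implies (b). Assume (b). By \eqref{eq:D}, the event that $W$ contains no face is determined by the three values. Hence $e^{-\mu_\e(W)}\to e^{-\mu_S(W)}>0$, and \eqref{eq:mass} gives $I(\e)\to0$.

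On that event, by \eqref{eq:Tbar}, the three values determine the rescaled vector $Z(\g\e)$, which is independent of the event. So this vector tends to $Z_S(\g)$ in total variation, and it has a nonzero absolutely continuous component for small $\e$. The same is then true of its linear image $\sum_{x\ge\g\e t}(t,x)$, written in the original units. Tilt this law by $e^{-T(\g\e)}$. The result is the law of the sum of a Poisson process with intensity $e^{-t}\mu$ on $\{x\ge\g\e t\}$. Adding the independent sum over $\{x<\g\e t\}$ produces the law $e^{-t}dt\,P_t(dx)$ \cite[Prop.\ 4]{GM}. Tilting and convolution preserve the presence of an absolutely continuous component. By Fubini's theorem some $P_t$ has one, so $J$ is spread out.
\end{proof}

\begin{remark}[Both regimes for spectrally positive input]
Let $J\in\mathcal S^+$ be spread out. Then $S\in\mathcal S^+$, and we can normalize $h$ so that $\E e^{-sS_1}=e^{s^\alpha}$. The two-node Regime II limit holds in total variation, and its transform is given by Theorem \ref{thm:PK} with $\phi_u(s)=us+s^\alpha$.

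For Regime I, fix $\e_1=r$ and put $\e_2=\e$. Then $\Delta(\e)Q^{(2)}=M_\e(1)-\Delta(\e)Q^{(1)}$. The last term is a function of $U$ that tends to zero, and $M_S(1)$ has a density. So $(Q^{(1)},\Delta(\e)Q^{(2)})$ converges in total variation to an independent pair. The second member has transform $1/(1+s^{\alpha-1})$, the exponential or Mittag-Leffler limit found in \cite{KBM}.
\end{remark}

\begin{example}[Failure for two-sided input]
Let $X$ be a symmetric Cauchy process with the jumps of absolute size above $1$ removed. It is spread out and has all moments. For fixed $\e$, $\Pb(\e t<X_t<\g\e t)$ has a positive limit as $t\downarrow0$, so $I(\e)=\infty$. The Brownian approximation thus fails in total variation already for three nodes. Integrals of this type also govern the smoothness of the convex hull of a L\'evy path \cite{BGM}.
\end{example}

\section{Discussion and open problems}\label{sec:disc}
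Under (A), the error in Theorem \ref{thm:main} has two sources. The term $K(\e_1)$ is visible in the first two queues, and adds up discrepancies from all scales below the heavy-traffic scale. The square-root term collects independent discrepancies from the scales covered by the service rates. Once neighbouring spare capacities are comparable, inserting more servers between the first and the last does not change the order of the error.

For the tree networks of \cite{DKM}, formula (1) of that paper writes the workload as an invertible linear image of a vector $(M(\e_k))_k$. There $\e_k$ is the service rate of node $k$ divided by the fraction of the centred input that reaches it. Theorem \ref{thm:main} therefore applies to those networks as well.

Several questions remain. We have not found the exact order of the error when neighbouring spare capacities have unbounded ratios, nor the asymptotic constant in Corollary \ref{cor:main}(ii). Theorem \ref{thm:stable} gives no rate. For $\alpha<2$ it would be interesting to find one, together with an analogue of \eqref{eq:test}.

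\appendix
\section{Central limit estimates}\label{app}
The estimates below are of a classical type. We prove them in the form needed above, using Lindeberg's interpolation and the standard device of splitting off a smooth component; cf.\ \cite{BaC}. Recall that $L_2(u)=\int x^2\min\{1,u^2x^2\}\Pi(dx)$ and $v_t=1-\int_{x>\sqrt t}x^2\Pi(dx)$.

\begin{lemma}\label{lem:clt}
Assume {\rm(A)} and $\E X_1^2=1$.
\begin{itemize}
\item[\rm(i)] For $t\ge1$, $P_t(dx)=A_t(x)dx+R_t(dx)$, where $A_t\ge0$ is smooth and $R_t\ge0$. Moreover $\|A_t^{(k)}\|_t\lesssim t^{-k/2}$ for $0\le k\le4$, and $\|R_t\|_t\lesssim e^{-\kappa t}$ for some $\kappa>0$.
\item[\rm(ii)] For $t>0$, $\|P_t-G_t\|_t\lesssim L(t^{-1/2})$.
\item[\rm(iii)] For $t\ge1$, $\sup|A_t-g_t|\lesssim t^{-1/2}L(t^{-1/2})$.
\item[\rm(iv)] For $t\ge2$ with $v_t\ge\frac12$, $\|P_t-G_{tv_t}\|\lesssim t^{-1}+\int x^2\min\{x/\sqrt t,\sqrt t/x\}\Pi(dx)$.
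\item[\rm(v)] For $t>0$ and $y\ge0$, $|\int(x-y)^+(P_t-G_t)(dx)|\lesssim\sqrt t\,L_2(t^{-1/2})+yL(t^{-1/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
The norm $\|\cdot\|_t$ is submultiplicative under convolution and nonincreasing in $t$. Also $\|P_s\|_t\le4$ for $s\le t$.

(i) The convolution square of a bounded integrable function is continuous. Since $J$ is spread out, there are therefore $\tau>0$ and $p\in(0,1)$ with $P_\tau=p\rho+(1-p)P'$. Here $P'$ is a probability measure, and the probability density $\rho$ is the square of a smooth function of compact support. In particular $\int(\rho')^2/\rho<\infty$.

Let $t\ge\tau$ and $m=\lfloor t/\tau\rfloor$. Generate the first $m$ increments of length $\tau$ using independent Bernoulli$(p)$ variables $\xi_i$: increment $i$ is a variable $U_i$ with density $\rho$ if $\xi_i=1$, and has law $P'$ otherwise. Put $N=\sum\xi_i$. Let $a_t$ be the density of $X_t$ on the event $\Omega_0=\{N\ge pm/2\}$; it is smooth. The complement of $\Omega_0$ has exponentially small probability, and $\E[X_t^2\mid\xi]\lesssim t^2$. So $\|P_t-a_t\|_t$ is exponentially small. Integration by parts in each $U_i$ gives
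\[
a_t'(x)dx=\E[\Lambda;\ \Omega_0,\ X_t\in dx],\qquad\Lambda=\frac1N\sum_i\xi_i\frac{\rho'(U_i)}{\rho(U_i)} .
\]
The summands are centred, so $\E[\Lambda^2\mid\xi]\lesssim1/t$ on $\Omega_0$.

Write $X_t=X'+X''$ with $X'=\sum\xi_i(U_i-\E U_i)$. Given $\xi$, the variable $X''$ is independent of $(X',\Lambda)$. Also $\E(X'')^2\le t$ and $\E[(X')^4\mid\xi]\lesssim t^2$. Bound the weight of $X_t$ by the product of the weights of $X'$ and $X''$. Given $\xi$, apply Cauchy--Schwarz to $|\Lambda|$ times the weight of $X'$. This gives $\|a_t'\|_t\lesssim t^{-1/2}$. Now take $A_t=a_{t/4}^{*4}$ for $t\ge4\tau$, placing at most one derivative on each factor, and $A_t=0$ otherwise.

(ii)--(iv) Since $L>0$, we may assume $t\ge2$. For $\frac12\le v\le1$ and $0\le s\le t$, let $f_s$ be the density of $P_s*G_{v(t-s)+1}$. Then
\[
\|f_s^{(k)}\|_t\lesssim t^{-k/2}\quad(k\le4),\qquad\sup|f_s^{(k)}|\lesssim t^{-(k+1)/2}\quad(k\le3).
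\]
To see the first bound, differentiate the Gaussian factor if $s\le t/2$. If $s>t/2$, use (i), differentiating $A_s$ in one part and the Gaussian factor in the other. The second bound follows from the first.

Let $\sigma_0^2=1-\int x^2\Pi(dx)$ be the Gaussian variance of $X$. The forward equation reads
\[
\partial_sf_s=\tfrac12(\sigma_0^2-v)f_s''+\int\big[f_s(\cdot-x)-f_s+xf_s'\big]\Pi(dx).
\]
For $v=1$, absorb the first term by subtracting $\frac12x^2f_s''$ in the bracket. The new bracket has $\|\cdot\|_t$-norm $O((x/\sqrt t)^3)$ for $x\le\sqrt t$, by Taylor's formula. It has norm $O(x^2/t)$ for $x>\sqrt t$, term by term. Its supremum obeys the same bounds with an extra factor $t^{-1/2}$. Integrating over $s$ gives the bounds in (ii) and (iii) for $P_t*G_1-G_{t+1}$.

For $v=v_t$ the subtraction is made only for $x\le\sqrt t$. For $x>\sqrt t$ the unweighted norm of the bracket is $O(x/\sqrt t)$. This gives the bound in (iv) for $P_t*G_1-G_{tv_t+1}$.

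It remains to remove $G_1$. By (i) and Taylor's formula, convolution with $G_1$ changes each of $A_t$ and $g_{tv}$ by $O(t^{-1})$ in $\|\cdot\|_t$, and by $O(t^{-3/2})$ uniformly. The norms of $R_t$ and $R_t*G_1$, and the density of the latter, are $O(e^{-\kappa t})$. Since $L(t^{-1/2})\gtrsim t^{-1/2}$, these errors are admissible.

(v) For $t\le1$ the left side is at most $\sqrt t$, which suffices. Let $t\ge1$, and write $\E e^{i\theta X_1}=e^{-\Psi_1(\theta)+i\Psi_2(\theta)}$. For $\theta>0$ the L\'evy--Khintchine formula gives
\[
0\le\tfrac12\theta^2-\Psi_1(\theta)\lesssim\theta^2L_2(\theta),\qquad|\Psi_2(\theta)|\lesssim\theta^2L(\theta).
\]
By Cauchy--Schwarz, $L^2\le L_2$. The first estimate and the component $p\rho$ of $P_\tau$ give $\Psi_1(\theta)\ge\kappa'\min\{\theta^2,1\}$ for some $\kappa'>0$. For integrable $Y$,
\[
\E Y^+=\frac12\E Y+\frac1\pi\int_0^\infty(1-\E\cos\theta Y)\frac{d\theta}{\theta^2}.
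\]
Together with $|\cos(t\Psi_2-\theta y)-\cos\theta y|\le|t\Psi_2|(|t\Psi_2|+\theta y)$, this bounds the left side of (v) by a constant times
\[
e^{-\kappa't}+\int_0^1e^{-\kappa't\theta^2}\big[(t+t^2\theta^2)L_2(\theta)+t\theta yL(\theta)\big]d\theta .
\]
The claim follows from $L_2(\theta)\le(1+t\theta^2)L_2(t^{-1/2})$, $L(\theta)\le(1+\theta\sqrt t)L(t^{-1/2})$ and $L_2(t^{-1/2})\ge L_2(1)/t$.
\end{proof}

\end{document}
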